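# A Short Proof of the MAXSER Efficiency Theorems for Large Gaussian Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ao, Li and Zheng showed that MAXSER, an $\ell_1$-constrained regression estimate of the Markowitz portfolio, attains the maximum expected return and the prescribed risk in the limit. We give a short, self-contained proof of both of their theorems, without and with factor investing. The setting is theirs: $T$ i.i.d. normal observations on $N$ assets, $N/T\to\rho\in(0,1)$, bounded means, variances and maximum Sharpe ratio, and optimal weights of bounded $\ell_1$-norm. With a bounded number of factors, the conditions on means, variances and weights apply to the idiosyncratic returns. The proof consists of one deterministic inequality, one eighth-moment computation and a short derivation of the law of Hotelling's statistic. It applies whenever the estimator is defined with probability tending to one. We show that this happens exactly when the squared maximum Sharpe ratio (of the idiosyncratic returns, if there are factors) is of larger order than $T^{-1/2}$.

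**Keywords:** Markowitz optimization; MAXSER; LASSO; Persistence; Sharpe ratio

## 1 INTRODUCTION

### 1.1 The MAXSER Theorems

An investor who follows Markowitz (1952) maximizes expected return subject to a bound $\sigma$ on risk. The solution depends on the mean and covariance matrix of returns. When the number of assets $N$ is comparable to the sample size $T$, substituting the sample versions gives a portfolio with too much risk and too low a Sharpe ratio.

Ao, Li and Zheng (2017, 2019) proposed a remedy, which they named MAXSER. It estimates the maximum Sharpe ratio, converts that estimate into a constant response, and regresses the constant on returns under an $\ell_1$ constraint. Their two main theorems concern normal returns with bounded parameters, $N/T\to\rho\in(0,1)$, and optimal weights of bounded $\ell_1$-norm. They state that the mean and risk of MAXSER approach those of the optimal portfolio. The first theorem treats individual assets, and the second also allows investment in factors. We write ALZ for the draft of December 22, 2017, to which all numbering and comparisons refer.

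### 1.2 Challenges in the Proof

The regression behind MAXSER is unusual in three ways. Its error term is a function of the regressors. Its response is estimated from the same sample. With factor investing, the regressors are estimated as well.

ALZ meet these difficulties in turn. In each scenario they introduce an infeasible estimator that knows the true response, bound its in-sample error by expanding it into several random sums, and convert this into an out-of-sample bound. They then repeat the argument for the estimated response. This takes five lemmas, two preliminary theorems and two propositions about infeasible estimators.

### 1.3 Existing Approaches

The argument of ALZ adapts that of Chatterjee (2013), which starts from the projection property of constrained least squares. We use the same property, in the form of a first-order condition.

The closest antecedents of our approach are Greenshtein and Ritov (2004) and Fan, Zhang and Yu (2012). The former prove persistence of the LASSO by observing that, on an $\ell_1$-ball, the error in a quadratic loss is controlled by the largest entrywise error in a matrix of second moments. The latter use this principle for portfolios with a gross-exposure constraint. Our Proposition 1 is a variant of it.

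The regression representation is due to ALZ, following Britten-Jones (1999). Its matrix form, which we use, also appears in Uematsu and Tanaka (2026). The Sharpe ratio estimator is that of Kan and Zhou (2007), and its distribution goes back to Hotelling (1931); see Anderson (2003, Chapter 5). Seregina (2021) and Uematsu and Tanaka (2026) analyze related but different estimators, based on de-biasing and on screening. We know of no proof of the MAXSER theorems other than that of their authors.

### 1.4 Our Contributions

We prove both theorems from three ingredients.

(i) A deterministic inequality bounds the *out-of-sample* error directly, for *any* response and *any* regressors (Proposition 1). None of the three difficulties above then needs an argument about dependence.

(ii) An eighth-moment computation controls all entries of a sample second-moment matrix at once (Proposition 3). It is the only maximal inequality in the proof.

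(iii) A rotation writes the sample squared Sharpe ratio as a ratio of two chi-square variables (Proposition 4).

ALZ also use an entrywise moment bound, in the last step of their argument. The simplification comes from seeing that such a bound already does all the work in the regression. The infeasible estimators, the in-sample analysis and the exponential moment bounds disappear. We also do not need the symmetrization, truncation or Bernstein-type inequalities often used to prove persistence. Factor investing reduces to checking the same criterion for the residuals.

MAXSER divides by the square root of an estimate that can be negative, so any theorem about it presupposes that this estimate is positive with probability tending to one. ALZ leave this implicit. Under their assumptions, we show that it is equivalent to $\sqrt T\,\theta\to\infty$, where $\theta$ is the squared maximum Sharpe ratio being estimated (Proposition 5). Our proof covers this entire range.

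Section 2 states the results. The proof of the two theorems is in Appendices A–E, and Appendix F treats the existence of the estimator.

## 2 The MAXSER Portfolio and Its Analysis

Throughout, $N,T\to\infty$. Means and covariance matrices may change with $N$, while the positive constants $\sigma,\lambda,M,L$ do not. Population covariance matrices are nonsingular, and sample covariance matrices have divisor $T$. We write $|A|_\infty$ for the largest absolute entry of a vector or matrix, and $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$.

### 2.1 A Deterministic Bound for the Regression

Let the excess returns $r\in\mathbb R^N$ have mean $\mu\neq0$ and covariance matrix $\Sigma$. Put

$$
\theta=\mu'\Sigma^{-1}\mu,\qquad w^*=\frac{\sigma}{\sqrt\theta}\,\Sigma^{-1}\mu,\qquad r^*=\sigma\sqrt\theta,\qquad r_c=\sigma\frac{1+\theta}{\sqrt\theta}. \tag{2.1}
$$

By the Cauchy–Schwarz inequality, $|\mu'w|\le\sqrt\theta\,\|w\|_\Sigma$. Hence $w^*$ is the optimal portfolio at risk $\sigma$, with expected return $r^*$. Moreover, every $w$ satisfies

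$$
|\mu'w-r^*|\le\sqrt\theta\,\|w-w^*\|_\Sigma,\qquad \big|\|w\|_\Sigma-\sigma\big|\le\|w-w^*\|_\Sigma. \tag{2.2}
$$

It is therefore enough to control $\|w-w^*\|_\Sigma$.

Let $G=E(rr')=\Sigma+\mu\mu'$. The regression representation is the identity

$$
Gw^*=\frac{\sigma}{\sqrt\theta}\,\mu+\sigma\sqrt\theta\,\mu=r_c\,\mu. \tag{2.3}
$$

Given vectors $X_1,\dots,X_T\in\mathbb R^N$ and a number $\widehat r_c$, let

$$
\widehat w\in\arg\min_{\|w\|_1\le\lambda}\ \frac1T\sum_{t=1}^T(\widehat r_c-w'X_t)^2, \tag{2.4}
$$

and write $\widehat\mu=T^{-1}\sum_tX_t$ and $\widehat G=T^{-1}\sum_tX_tX_t'$.

**Proposition 1.** *If $\|w^*\|_1\le\lambda$, then for any $X_1,\dots,X_T$ and any $\widehat r_c$,*

$$
\|\widehat w-w^*\|_\Sigma^2\le2\lambda^2|\widehat G-G|_\infty+2\lambda\,|\widehat r_c\widehat\mu-r_c\mu|_\infty. \tag{2.5}
$$

This gives a criterion that serves in both scenarios.

**Proposition 2.** *Suppose that $\theta$ and $|G|_\infty$ are bounded, $\|w^*\|_1\le\lambda$, and $\sqrt T\,\theta\to\infty$. Let $X_1,\dots,X_T$ and $\widehat\theta$ be random, with any joint distribution such that*

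$$
|\widehat\mu-\mu|_\infty+|\widehat G-G|_\infty=O_p(T^{-1/4}),\qquad \widehat\theta-\theta=O_p(T^{-1/2}). \tag{2.6}
$$

*Then $P(\widehat\theta>0)\to1$, and the portfolio (2.4) with $\widehat r_c=\sigma(1+\widehat\theta)/\sqrt{\widehat\theta}$ satisfies $\|\widehat w-w^*\|_\Sigma\xrightarrow{P}0$.*

On the event $\widehat\theta\le0$, whose probability vanishes, the portfolio may be given any value.

### 2.2 Two High-dimensional Estimates

The next two propositions supply the two parts of (2.6).

**Proposition 3.** *Let $Z_1,\dots,Z_T$ be i.i.d. in $\mathbb R^p$, with $p=O(T)$ and $\max_jE(Z_{1j}^{16})$ bounded. Then $S=T^{-1}\sum_tZ_tZ_t'$ satisfies*

$$|S-ES|_\infty=O_p(T^{-1/4}).$$

The moment condition holds when each coordinate is normal or constant, with bounded mean and variance.

**Proposition 4.** *Consider $T$ i.i.d. observations from $N(m,C)$ in $\mathbb R^n$, with sample mean $\widehat m$ and sample covariance matrix $\widehat C$. Suppose that $n/T\to\rho\in(0,1)$ and that $\theta=m'C^{-1}m$ is bounded. Then*

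$$
\widehat\theta:=\frac{(T-n-2)\,\widehat m'\widehat C^{-1}\widehat m-n}{T} \tag{2.7}
$$

*satisfies $\widehat\theta-\theta=O_p(T^{-1/2})$.*

### 2.3 Scenario I: Individual Assets

#### 2.3.1 The Estimator

We observe i.i.d. copies $R_1,\dots,R_T$ of $r$ and compute $\widehat\theta$ from them by (2.7), with $n=N$. The MAXSER portfolio $\widehat w$ is (2.4) with $X_t=R_t$ and $\widehat r_c=\sigma(1+\widehat\theta)/\sqrt{\widehat\theta}$.

**Assumption:**

- **A1** $r\sim N(\mu,\Sigma)$;
- **A2** $\theta\le M$ and $|\mu|_\infty\le M$;
- **A3** $\max_j\Sigma_{jj}\le L$;
- **A4** $\|w^*\|_1\le\lambda$;
- **A5** $N/T\to\rho\in(0,1)$;
- **A6** $\sqrt T\,\theta\to\infty$.

**Remark 1.** *A1–A5 are the assumptions of ALZ. Given these, A6 says exactly that $\widehat w$ is defined with probability tending to one; see Section 2.5. It holds in particular when $\theta$ is bounded away from zero.*

#### 2.3.2 Main Result I: Efficiency without Factors

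**Theorem 1** (Theorem 1 of ALZ)**.** *Under A1–A6, $\|\widehat w-w^*\|_\Sigma\xrightarrow{P}0$. Consequently,*

$$
|\mu'\widehat w-r^*|\xrightarrow{P}0\qquad\text{and}\qquad\Big|\sqrt{\widehat w'\Sigma\widehat w}-\sigma\Big|\xrightarrow{P}0.
$$

### 2.4 Scenario II: Assets and Factors

#### 2.4.1 Separating the Factors

Now let $r=\beta f+u$. The $K$ tradable factors $f$ have mean $\mu_f$ and covariance matrix $\Sigma_f$. The idiosyncratic returns $u$ are independent of $f$, with mean $\alpha$ and covariance matrix $\Sigma_u$. Put

$$
\theta_f=\mu_f'\Sigma_f^{-1}\mu_f,\qquad\theta_u=\alpha'\Sigma_u^{-1}\alpha,\qquad w_u^*=\Sigma_u^{-1}\alpha/\sqrt{\theta_u}.
$$

Let $\mu_{all}$, $\Sigma_{all}$, $\theta_{all}$ and $w_{all}$ be the mean, covariance matrix, squared maximum Sharpe ratio and optimal portfolio at risk $\sigma$ for the full pool $(f,r)$.

In (2.1), neither $\theta$ nor the payoff $w^{*\prime}r$ changes under an invertible linear transformation of the assets. Pass from $(f,r)$ to $(f,u)$, whose covariance matrix is block diagonal. This shows that $\theta_{all}=\theta_f+\theta_u$ and that the payoff of $w_{all}$ is

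$$
a'f+b\,w_u^{*\prime}u,\qquad a=\frac{\sigma}{\sqrt{\theta_{all}}}\,\Sigma_f^{-1}\mu_f,\qquad b=\sigma\sqrt{\frac{\theta_u}{\theta_{all}}}. \tag{2.8}
$$

#### 2.4.2 The Estimator

We observe i.i.d. copies $(F_t,R_t)$ of $(f,r)$. Let $\widehat\mu_f$ and $\widehat\Sigma_f$ be the sample mean and covariance matrix of the factors. Let $\widehat\beta$ be the slope matrix in the least squares regression of $R_t$ on $F_t$ and an intercept, and put $\widehat U_t=R_t-\widehat\beta F_t$.

Compute $\widehat\theta_{all}$ from the full pool by (2.7), with $n=N+K$, and set

$$
\widehat\theta_f=\widehat\mu_f'\widehat\Sigma_f^{-1}\widehat\mu_f,\qquad\widehat\theta_u=\widehat\theta_{all}-\widehat\theta_f.
$$

Let $\widehat w_u$ be (2.4) with $X_t=\widehat U_t$ and $\widehat r_c=(1+\widehat\theta_u)/\sqrt{\widehat\theta_u}$. The MAXSER portfolio on $(f,r)$ is

$$
\widehat w_{all}=\frac{\sigma}{\sqrt{\widehat\theta_{all}}}\Big(\widehat\Sigma_f^{-1}\widehat\mu_f-\sqrt{\widehat\theta_u}\,\widehat\beta'\widehat w_u,\ \ \sqrt{\widehat\theta_u}\,\widehat w_u\Big). \tag{2.9}
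$$

This is formula (2.30) of ALZ after cancelling $\sqrt{\widehat\theta_f}$.

**Assumption:**

- **B1** $K$ and $\theta_f$ are bounded;
- **B2** $\theta_u\le M$ and $|\alpha|_\infty\le M$;
- **B3** $\max_j(\Sigma_u)_{jj}\le L$;
- **C1** $f$ and $u$ are normal;
- **C2** $\|w_u^*\|_1\le\lambda$;
- **C3** $N/T\to\rho\in(0,1)$;
- **C4** $\sqrt T\,\theta_u\to\infty$.

**Remark 2.** *B1–B3 and C1–C3 are the assumptions of ALZ. They impose the bound on $\theta_f$, through $\theta_{all}$, in their Proposition 4, on which their Theorem 2 rests. It is automatic when the law of $f$ does not change with $N$. Like A6, condition C4 says exactly that the estimator is defined with probability tending to one.*

#### 2.4.3 Main Result II: Efficiency with Factors

**Theorem 2** (Theorem 2 of ALZ)**.** *Under B1–B3 and C1–C4, $\|\widehat w_{all}-w_{all}\|_{\Sigma_{all}}\xrightarrow{P}0$. Consequently,*

$$
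\big|\mu_{all}'\widehat w_{all}-\sigma\sqrt{\theta_{all}}\big|\xrightarrow{P}0\qquad\text{and}\qquad\big|\widehat w_{all}'\Sigma_{all}\widehat w_{all}-\sigma^2\big|\xrightarrow{P}0.
$$

**Remark 3.** *As in ALZ, both theorems concern a fixed radius $\lambda$ and assert no rate. We do not reproduce the $\sqrt{\log N/T}$ bounds that ALZ obtain along the way for their infeasible estimators, because the theorems do not need them.*

### 2.5 When the Estimator Exists

Kan and Zhou (2007) observed that (2.7) is often negative, and in that case MAXSER is undefined. The next result shows that A6 and C4 exclude only sequences for which this failure persists. It is not used in the proofs of Theorems 1 and 2.

**Proposition 5.** *Under A1–A5, $P(\widehat\theta>0)\to1$ if and only if A6 holds. Under B1–B3 and C1–C3, $P(\widehat\theta_u>0)\to1$ if and only if C4 holds.*

Such sequences do occur. The choice $\Sigma=I$, $\mu=(1/T,0,\dots,0)'$ and $\lambda=\sigma$ satisfies A1–A5 but not A6.

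## 3 CONCLUSION

In the Gaussian setting of Ao, Li and Zheng, the efficiency of MAXSER follows from entrywise convergence of the first two sample moments and a $\sqrt T$-consistent estimate of the squared Sharpe ratio. One deterministic inequality turns these facts into convergence of the portfolio's mean and risk, whether the regressors are observed returns or estimated residuals. The argument applies whenever the estimator exists with probability tending to one.

## Appendix A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\Delta=\widehat w-w^*$. The objective in (2.4) has gradient $2(\widehat Gw-\widehat r_c\widehat\mu)$, and the segment from $\widehat w$ to $w^*$ is feasible. Hence $\Delta'(\widehat G\widehat w-\widehat r_c\widehat\mu)\le0$. By (2.3) and this inequality,

$$
\Delta'\Sigma\Delta\le\Delta'G\Delta=\Delta'(G\widehat w-r_c\mu)\le\Delta'(G-\widehat G)\widehat w+\Delta'(\widehat r_c\widehat\mu-r_c\mu).
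$$

Since $\|\Delta\|_1\le2\lambda$ and $\|\widehat w\|_1\le\lambda$, the bound (2.5) follows. □

*Proof of Proposition 2.* Since $\sqrt T\,\theta\to\infty$, we have $\widehat\theta/\theta\xrightarrow{P}1$. Thus $P(\widehat\theta>0)\to1$ and $\widehat r_c/r_c\xrightarrow{P}1$. Also $r_c=o(T^{1/4})$, and (2.3) gives $|r_c\mu|_\infty\le\lambda|G|_\infty$. Therefore

$$
|\widehat r_c\widehat\mu-r_c\mu|_\infty\le\widehat r_c\,|\widehat\mu-\mu|_\infty+\Big|\frac{\widehat r_c}{r_c}-1\Big|\,\lambda|G|_\infty\xrightarrow{P}0.
$$

Now apply (2.5). □

## Appendix B Proof of Proposition 3

*Proof.* We count terms, as in Cantelli's proof of the strong law of large numbers. Fix $j,k$ and put $\xi_t=Z_{tj}Z_{tk}-E(Z_{tj}Z_{tk})$. By the Cauchy–Schwarz inequality, $E(\xi_t^8)\le B$ for a constant $B$ that does not depend on $j,k,T$.

In the expansion of $E(\sum_t\xi_t)^8$, a term vanishes if some index occurs exactly once. The other terms involve at most four distinct indices, so there are at most $4^8T^4$ of them. Each is at most $B$ by Hölder's inequality. Dividing by $T^8$ and summing over the $p^2$ entries gives

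$$
E|S-ES|_\infty^8\le4^8B\,p^2\,T^{-4}=O(T^{-2}).
$$

Markov's inequality finishes the proof. □

## Appendix C Proof of Proposition 4

*Proof.* The statistic is invariant under invertible linear maps, so we may take $C=I$ and $\|m\|_2^2=\theta$. Multiply the $T\times n$ data matrix on the left by an orthogonal matrix with first row $T^{-1/2}(1,\dots,1)$. The first row of the result is $\sqrt T\,\widehat m'$. The other rows form a $(T-1)\times n$ matrix $W$ of independent standard normals, independent of $\widehat m$, with $W'W=T\widehat C$.

Condition on $\widehat m$ and rotate $\mathbb R^n$ so that $\widehat m$ lies on the first axis. This preserves the law of $W$, and gives

$$
\widehat m'\widehat C^{-1}\widehat m=\frac VY,\qquad V=T\|\widehat m\|_2^2,\qquad Y=\frac1{[(W'W)^{-1}]_{11}}.
$$

Here $Y$ is the squared distance, in $\mathbb R^{T-1}$, from the first column of $W$ to the span of the other $n-1$ columns. So $Y\sim\chi^2_{T-n}$, independently of $\widehat m$, and $Y=T-n+O_p(\sqrt T)$. With $g=\sqrt T(\widehat m-m)\sim N(0,I_n)$,

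$$
V=T\theta+2\sqrt T\,m'g+\|g\|_2^2=T\theta+n+O_p(\sqrt T). \tag{A.1}
$$

Since $(T-n)/T\to1-\rho>0$, we conclude that

$$
\widehat\theta=\frac{T-n-2}{Y}\cdot\frac VT-\frac nT=\theta+O_p(T^{-1/2}). \tag{A.2}
$$

□

## Appendix D Proof of Theorem 1

*Proof.* Proposition 3, applied to $Z_t=(1,R_t')'$, gives the first part of (2.6). Proposition 4 gives the second. Since $|G|_\infty\le L+M^2$, Proposition 2 yields $\|\widehat w-w^*\|_\Sigma\xrightarrow{P}0$. The remaining claims follow from (2.2). □

## Appendix E Proof of Theorem 2

*Proof.* Replacing $f$ by $\Sigma_f^{-1/2}f$ changes neither $\widehat U_t$, nor the Sharpe ratio estimates, nor the payoffs of $w_{all}$ and $\widehat w_{all}$. So assume $\Sigma_f=I$. Then $\|\mu_f\|_2^2=\theta_f$ is bounded.

*Step 1: Sharpe ratios.* As $K$ is bounded, Chebyshev's inequality gives $\widehat\mu_f=\mu_f+O_p(T^{-1/2})$ and $\widehat\Sigma_f=I+O_p(T^{-1/2})$. Hence $\widehat\theta_f=\theta_f+O_p(T^{-1/2})$. By Proposition 4 and $\theta_{all}=\theta_f+\theta_u$,

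$$
\widehat\theta_{all}-\theta_{all}=O_p(T^{-1/2}),\qquad\widehat\theta_u-\theta_u=O_p(T^{-1/2}). \tag{A.3}
$$

*Step 2: Residuals.* Put $U_t=R_t-\beta F_t$ and apply Proposition 3 to $Z_t=(1,F_t',U_t')'$. Denote the blocks of $S$ by $\widehat\mu_f,\overline U,S_{ff},S_{uf},S_{uu}$. The least squares formula reads

$$
D:=\widehat\beta-\beta=(S_{uf}-\overline U\widehat\mu_f')\,\widehat\Sigma_f^{-1}.
$$

Since $ES_{uf}=\alpha\mu_f'$, we get $|D|_\infty=O_p(T^{-1/4})$. The vectors $\widehat U_t=U_t-DF_t$ have sample mean and second-moment matrix

$$
\overline U-D\widehat\mu_f\qquad\text{and}\qquad S_{uu}-DS_{uf}'-S_{uf}D'+DS_{ff}D'.
$$

Because $|S|_\infty=O_p(1)$ and $K$ is bounded, every term containing $D$ is $O_p(T^{-1/4})$ in $|\cdot|_\infty$. Together with (A.3), this verifies (2.6) with $(\alpha,\Sigma_u,1)$ in place of $(\mu,\Sigma,\sigma)$. Proposition 2 gives $\|\widehat w_u-w_u^*\|_{\Sigma_u}\xrightarrow{P}0$.

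*Step 3: The full portfolio.* Substituting $r=\beta f+u$, the payoff of (2.9) is $\widehat a'f+\widehat b\,\widehat w_u'u$, where

$$
\widehat b=\sigma\sqrt{\frac{\widehat\theta_u}{\widehat\theta_{all}}},\qquad\widehat a=\frac{\sigma}{\sqrt{\widehat\theta_{all}}}\,\widehat\Sigma_f^{-1}\widehat\mu_f-\widehat b\,D'\widehat w_u.
$$

Compare this with (2.8), in which $\|a\|_2\le\sigma$ and $b\le\sigma$. By (A.3) and C4, both $\widehat\theta_u/\theta_u$ and $\widehat\theta_{all}/\theta_{all}$ tend to $1$ in probability. So $\widehat b-b\xrightarrow{P}0$. Moreover,

$$
\frac{\|\widehat\Sigma_f^{-1}\widehat\mu_f-\mu_f\|_2}{\sqrt{\theta_{all}}}=O_p\big((T\theta_{all})^{-1/2}\big)=o_p(1),\qquad|D'\widehat w_u|_\infty\le\lambda|D|_\infty=o_p(1),
$$

so $\|\widehat a-a\|_2\xrightarrow{P}0$. Finally, $f$ and $u$ are uncorrelated and $\|w_u^*\|_{\Sigma_u}=1$, whence

$$
\|\widehat w_{all}-w_{all}\|_{\Sigma_{all}}^2\le\|\widehat a-a\|_2^2+\Big(\widehat b\,\|\widehat w_u-w_u^*\|_{\Sigma_u}+|\widehat b-b|\Big)^2\xrightarrow{P}0.
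$$

The remaining claims follow from (2.2) for the full pool. □

## Appendix F Proof of Proposition 5

*Proof.* Sufficiency follows from (A.2) and (A.3), whose derivations did not use A6 or C4. For necessity, regard Scenario I as the case $K=0$, $u=r$, $\widehat\theta_f=0$. Pass to a subsequence on which $\sqrt T\,\theta_u$ is bounded.

Take $\Sigma_f=I$ and apply Appendix C to $(f,\Sigma_u^{-1/2}u)$, with $n=N+K$. Then $V=T\|\widehat\mu_f\|_2^2+V_u$, where $V_u=T\,\overline U'\Sigma_u^{-1}\overline U$. Expanding as in (A.1), with $g_u\sim N(0,I_N)$,

$$
V_u=\|g_u\|_2^2+T\theta_u+o_p(\sqrt T).
$$

Consider the two events

$$
Y\ge T-n-2\qquad\text{and}\qquad\widehat\Sigma_f^{-1}\succeq(1-A/\sqrt T)\,I,
$$

the second being vacuous when $K=0$. Each is independent of the vector of sample means. The probability of the first tends to $1/2$. That of the second is eventually at least $7/8$ if the constant $A$ is large. Hence, for large $T$, both occur with conditional probability at least $1/4$ given the sample means.

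When both occur, (A.2) gives $\widehat\theta_{all}\le(V-n)/T$, and also $\widehat\theta_f\ge(1-A/\sqrt T)\|\widehat\mu_f\|_2^2$. Subtracting,

$$
\sqrt T\,\widehat\theta_u\le\frac{V_u-n}{\sqrt T}+A\|\widehat\mu_f\|_2^2=\frac{\|g_u\|_2^2-N}{\sqrt T}+\big(\sqrt T\,\theta_u+A\theta_f\big)+o_p(1).
$$

The middle expression depends only on the sample means. On the right, the first term converges in law to $N(0,2\rho)$, and the second is deterministic and bounded. So the middle expression is negative with probability bounded away from zero. It follows that $P(\widehat\theta_u<0)$ is bounded away from zero along the subsequence. □
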